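# A Sharp Threshold for the Fixed Point Analysis of Lightly Loaded Beacon-Less IEEE 802.15.4 Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava and Kumar evaluate beacon-less IEEE 802.15.4 trees with hidden nodes by iterating a system of fixed point equations. We determine how far this method can be guaranteed to work when every carrier sensing neighbourhood is lightly loaded. With the default of four transmissions per packet, the answer is a threshold on the end-to-end delivery probability, at $e^{-1/4}\approx0.779$.

Suppose some solution gives every source a delivery probability of at least $P>e^{-1/4}$, and the load is below a bound depending only on $P$ and the packet length. Then there is no other solution and the iteration converges geometrically, whatever the size and shape of the network. For every $P<e^{-1/4}$, we construct trees of arbitrarily small load in which every solution has delivery probabilities at least $P$, yet there are exponentially many solutions and the iteration oscillates. Under the same load and delivery guarantees, approximating even one solution is PPAD-hard.

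These constructions have long routes and use general carrier sensing graphs. For unit disc networks in the plane with 260-symbol packets, we obtain the same negative results at $P=1/2$, and show that the uniqueness statement fails at $P=3/4$. All our results concern the equations, and not their accuracy as a model of the protocol.

## I. Introduction

Sensor networks built on IEEE 802.15.4 often run the beacon-less version of its CSMA/CA protocol and relay measurements along a tree to a base station (BS). A designer needs to know what fraction of each source's packets will arrive. Srivastava and Kumar [1] estimate this by assigning to each node a channel assessment failure probability, a packet failure probability and an arrival rate. They express these unknowns in terms of one another and substitute repeatedly until the values settle. The method was refined in [2] and used for network design in [2], [3].

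Such use presupposes that the equations have one solution and that it can be found. Neither property has, to our knowledge, been proved in the presence of hidden nodes. Table I lists the closest results. The difficulty comes from forwarding. When one flow loses packets it interferes less further downstream, so a second flow loses fewer packets and interferes more. The effect at each hop is small at light load, but it accumulates along a route and can return to its origin through other routes.

**Table I. Results on the solutions of fixed point models of CSMA.**

| Authors | Network scenario and limitations | Result on the fixed point |
|---|---|---|
| Kumar et al. [4]; Ramaiyan et al. [5] | 802.11; saturated single cell; no forwarding | unique under conditions on the backoff parameters; several solutions for some other parameters |
| Marbach et al. [6] | multi-hop CSMA with fixed attempt probabilities | unique, and asymptotically accurate |
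| Srivastava and Kumar [1]; Srivastava et al. [2] | 802.15.4 trees; hidden nodes; ACKs | found numerically; uniqueness not established |
| Bhattacharya and Kumar [3] | 802.15.4 trees; no hidden nodes; equations simplified for small discard probabilities | unique for the simplified equations |
| This paper | the hidden node equations of [1], unsimplified; light load | sharp threshold for uniqueness, convergence and tractability |

### Our Contribution

Let $K$ be the maximum number of transmissions of a packet on a link. The default is $K=4$. For $K\in\{2,3,4\}$ we show that, at light load, the deciding quantity is the smallest end-to-end delivery probability, and that its critical value is $e^{-1/K}$.

- **Above the threshold** (Theorem 1), the solution is unique and the iteration converges from every starting point, at a rate independent of the number of nodes.
- **Below the threshold** (Theorem 2), both conclusions can fail on general carrier sensing graphs, however small the load. Moreover, no numerical method can always approximate a solution in polynomial time, unless every problem in PPAD can be solved in polynomial time. That class includes finding Nash equilibria.
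- **In the plane** (Theorem 3), the threshold is approached as the packet length grows. For $K=4$ and the 260-symbol packets mentioned in [1], the best constant in the uniqueness theorem lies between $0.75$ and $0.779$.

In particular, no positive bound on the per-node loads and discard probabilities is enough to make the method well posed.

Several ingredients have precedents. Multiple solutions and oscillating substitution are known for reduced load approximations of loss networks [7], [8]. Our constant comes from the classical period doubling of $y\mapsto ae^{-y}$ at $a=e$. The same bifurcation underlies the large-degree uniqueness threshold of the hard-core model, which Weitz [9] and Sly [10] showed to be a computational threshold. Our reduction starts from the Pure-Circuit problem of Deligkas et al. [11]. The new steps are a contraction estimate for the equations of [1] that is uniform in the network, and a layout in which one route attenuates another almost without being affected in return, although carrier sensing is symmetric.

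Section II states the equations. Section III proves the two sides of the threshold. Section IV gives numerical constants for networks in the plane, and Section V concludes.

## II. Unslotted CSMA/CA and Its Fixed Point Equations

A node with a packet waits for a random backoff and then makes a clear channel assessment (CCA). If the channel is idle it transmits, and otherwise it backs off again. The packet is discarded after five consecutive CCA failures or $K$ unacknowledged transmissions. We measure time in symbols and work in the following setting.

- **(A1)** The backoff parameters have their default values, and $K\in\{1,2,3,4\}$. A transmission period has a fixed integer length $T>34$. A 260-symbol packet has $T=294$.
- **(A2)** Node $i$ sends to its parent $r(i)$ in a tree rooted at the BS, over a link with error probability $l_i<1$. It generates packets at rate $\lambda_i\ge0$, and its set of children is $\mathcal P_i$. The total generation rate in its subtree is $\Lambda_i>0$. The BS sends no data and is omitted from all sums.
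- **(A3)** Node $i$ hears the set $\Omega_i$ of its neighbours in an undirected graph containing the tree. The network is *geometric* if the nodes are points of the plane, and two nodes hear each other exactly when their distance is at most 1.
- **(A4)** The interferers of link $i\to r(i)$ are $I_i=(\Omega_{r(i)}\cup\{r(i)\})\setminus\{i\}$. They split into $C_i^{(1)}=I_i\cap\Omega_i$ and the hidden nodes $C_i^{(2)}=I_i\setminus\Omega_i$.

The *load* of the network is
$$\rho=T\max_i\sum_{j\in\Omega_i\cup\{i\}}\Lambda_j ,$$
where the maximum includes the BS.

### A. The Equations

A *state* $x$ lists, for each node, a CCA failure probability $\alpha_i\in[0,1]$, a packet failure probability $\gamma_i\in[0,1]$ and an arrival rate $\nu_i\in[0,\Lambda_i]$. Let $\mathcal X$ be the set of states. From a state we compute
$$B_i=90+158\alpha_i+318(\alpha_i^2+\alpha_i^3+\alpha_i^4)-12\alpha_i^5,$$
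$$\beta_i=\frac{1+\alpha_i+\dots+\alpha_i^4}{B_i},\qquad c_i=1-e^{-12\beta_i},\qquad N_i=\sum_{k=0}^{K-1}\big(\gamma_i(1-\alpha_i^5)\big)^k .$$
The transmission rate $\tau_i$, non-empty probability $q_i$ and discard probability $\delta_i$ are given by
$$\tau_i=\nu_iN_i(1-\alpha_i^5),\qquad q_i=\nu_iN_i\big(B_i+(1-\alpha_i^5)T\big),\qquad 1-\delta_i=N_i(1-\alpha_i^5)(1-\gamma_i).$$
The other nodes enter through
$$\zeta_i=\sum_{j\in\Omega_i}\tau_j,\qquad D_i=\beta_i+c_i\zeta_i,\qquad E_i=(1-c_i)(e^{\zeta_iT}-1),$$
$$\bar h_i=1-\frac{q_iD_iT}{1+E_i+D_iT},\qquad W_i=-\sum_{j\in C_i^{(2)}}\ln\bar h_j,\qquad S_i^{(k)}=\sum_{j\in C_i^{(k)}}\tau_j .$$
The updated state is
$$\alpha_i'=\frac{\beta_iE_i}{D_i+\beta_iE_i},\qquad \gamma_i'=l_i+(1-l_i)p_i', \tag{1}$$
$$p_i'=1-e^{-W_i}+e^{-W_i}\,\frac{\beta_i\big(1-e^{-12S_i^{(1)}-TS_i^{(2)}}\big)+c_iS_i^{(1)}}{D_i}, \tag{2}$$
$$\nu_i'=\lambda_i+\sum_{k\in\mathcal P_i}\nu_k'(1-\delta_k'). \tag{3}$$

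A *solution* is a state with $x'=x$. For $K=4$ these are Equations (1), (2), (5) and (7)–(16) of [1], with the nested sums collected and common denominators cancelled. For smaller $K$, the sums over transmissions are truncated accordingly. The delivery probability of a source $s$ is $P_s=\prod_i(1-\delta_i)$, the product being over its route.

### B. Global Iteration Scheme

One *round* $x\mapsto\Phi(x)=x'$ evaluates (1) and (2) at all nodes, and then (3) from the leaves to the root. The starting point in [1] is $(\alpha_i,\gamma_i,\nu_i)=(0,0,\lambda_i)$. Our statements about convergence refer to this order of updates. Our statements about solutions and their complexity do not depend on it.

## III. Analysis of the Equations

### A. The Equations at Light Load

In this subsection and the next, constants in $O(\cdot)$ depend only on $T$. Put $\ell_i=-\ln(1-\delta_i)$.

**Lemma 1.** *There is a constant $C_0$ such that the following holds when $\rho$ is sufficiently small in terms of $T$. The map $\Phi$ is continuous and sends $\mathcal X$ into the compact convex set*
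$$\mathcal X_0=\{x\in\mathcal X:\ \alpha_i\le C_0\rho,\ \ \gamma_i=l_i+(1-l_i)p_i\text{ with }0\le p_i\le C_0\rho\}.$$
*In particular, a solution exists. On $\mathcal X_0$, the quantities $q_i,\tau_i,\zeta_i,W_i,S_i^{(k)}$ are $O(\rho)$, and*
$$\tau_i=\nu_i\varphi_1(\alpha_i,\gamma_i),\qquad -\ln\bar h_i=\tau_i\varphi_2(\alpha_i,\zeta_i,\tau_i),\qquad \alpha_i'=\zeta_i\varphi_3(\alpha_i,\zeta_i), \tag{4}$$
$$p_i'=W_i\varphi_4+S_i^{(1)}\varphi_5+S_i^{(2)}\varphi_6, \tag{5}$$
$$\ell_i=-\ln(1-\gamma_i^K)+\alpha_i^5\varphi_7(\alpha_i,\gamma_i). \tag{6}$$
*Here $\varphi_4,\varphi_5,\varphi_6$ are functions of $(\alpha_i,\zeta_i,W_i,S_i^{(1)},S_i^{(2)})$. Each $\varphi_k$ is positive, and $\ln\varphi_k$ is bounded and Lipschitz with constants depending only on $T$. At the origin,*
$$\varphi_1=\varphi_4=1,\qquad\varphi_2=\varphi_6=T,\qquad\varphi_5=\kappa:=12+90(1-e^{-12/90})<24 .$$

*Proof.* On $\mathcal X$ we have $\tau_i\le K\Lambda_i$ and $1-\bar h_i\le q_i\le K(1202+T)\Lambda_i$. So no node is saturated, and $\zeta_i,W_i,S_i^{(k)}$ are $O(\rho)$. Since $c_i\le12\beta_i$, we get $\alpha_i'\le E_i$ and $p_i'\le W_i+24S_i^{(1)}+TS_i^{(2)}$. Also $0\le\nu_i'\le\Lambda_i$. Thus $\Phi(\mathcal X)\subset\mathcal X_0$, and Brouwer's theorem gives a solution.

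The first and third identities in (4) follow from the definitions, with $\varphi_3=Te^{-12/90}$ at the origin. For the second, write
$$1-\bar h_i=\tau_i\Big(T+\frac{B_i}{1-\alpha_i^5}\Big)\frac{D_iT}{1+E_i+D_iT}.$$
The coefficient of $\tau_i$ equals $T$ when $\alpha_i=\zeta_i=0$.

For (5), let $g(z)=(1-e^{-z})/z$ and $G=g(12S_i^{(1)}+TS_i^{(2)})$. Take
$$\varphi_4=g(W_i),\qquad \varphi_5=e^{-W_i}(12\beta_iG+c_i)/D_i,\qquad \varphi_6=e^{-W_i}T\beta_iG/D_i .$$

For (6), put $z=\alpha_i^5$. Then
$$\ell_i+\ln(1-\gamma_i^K)=-\ln(1-z)+\ln\frac{\sum_{k<K}\gamma_i^k}{\sum_{k<K}\gamma_i^k(1-z)^k}.$$
The right side is smooth, vanishes at $z=0$, and is at least $z$.

Each $\varphi_k$ is therefore smooth and positive on a fixed compact set, in which $\gamma_i$ ranges over $[0,1]$ and the other arguments are near zero. This gives the claims about $\ln\varphi_k$. ∎

### B. Delivery Probabilities Above the Threshold

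**Theorem 1.** *Let $K\in\{1,2,3,4\}$. There is a constant $C=C(T)$ with the following property. Suppose that some solution has $P_s\ge P$ for all sources $s$, and that*
$$\theta:=K\ln(1/P)+C\rho<1 .$$
*Then this is the only solution, and the iteration converges to it from every state. After $n\ge3$ rounds, the error in each delivery probability is $O(\theta^{\,n-3})$.*

*Proof.* Mark the values at the given solution by a star, and put $\mu=K\ln(1/P)<1$. By taking $C$ large we may assume that $\rho$ is small. Unrolling (3) shows that, in any state produced by a round,
$$\nu_i=\sum_s\lambda_s\exp\Big(-\sum_{j\in[s,i)}\ell_j\Big). \tag{7}$$
Here $s$ ranges over the sources in the subtree of $i$, and $[s,i)$ is the part of the route of $s$ before $i$. At the solution, each inner sum is at most $\mu/K$. Hence $\Lambda_i\le e\nu_i^*$.

*Step 1: CCA failures contribute little loss.* Let $k$ be a child of a node $i\ne\mathrm{BS}$, and put $S_k=S_k^{(1)}+S_k^{(2)}$. By (A4), $\zeta_i\le S_k+\tau_k$ and $\tau_i\le S_k$. Also $\tau_k^*\le K\Lambda_i=O(\tau_i^*)$. So (4) and (5) give $\alpha_i^*=O(p_k^*)$. Since $K\le4$,
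$$(\alpha_i^*)^5=O(\rho)\,(p_k^*)^K=O(\rho)\,\ell_k^* .$$
Sum this along a route, bounding the term of its first node by $O(\rho^5)$. We obtain
$$\sum_{i\in\text{route}}(\alpha_i^*)^5=O(\rho). \tag{8}$$

*Step 2: sensitivity of the remaining loss.* Let $L_i(p)=-\ln(1-\gamma^K)$, where $\gamma=l_i+(1-l_i)p$. We have $p\le\gamma$ and $1-\gamma^K\ge(1-l_i)(1-p)$. Therefore
$$0\le p\,\frac{dL_i}{dp}=\frac{K\gamma^{K-1}(1-l_i)p}{1-\gamma^K}\le\frac{K\gamma^K}{1-p}\le\frac{K}{1-p}\,L_i(p). \tag{9}$$

*Step 3: the iterates come within constant factors of the solution.* After one round the state lies in $\mathcal X_0$, and always $\nu_i\le e\nu_i^*$. By (4) and (5), from the second round onwards $\alpha_i=O(\alpha_i^*)$ and $p_i=O(p_i^*)$. Then (6) and (9) give $\ell_i=O(\ell_i^*)$, and (7) gives $\nu_i^*\le\Lambda_i=O(\nu_i)$. Using (4) and (5) again, from the third round onwards we also have $\alpha_i^*=O(\alpha_i)$ and $p_i^*=O(p_i)$.

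For such an iterate, let $m,M\ge0$ be the least numbers such that, for all $i$,
$$e^{-M/K}\alpha_i^*\le\alpha_i\le e^{m/K}\alpha_i^*,\qquad e^{-M/K}p_i^*\le p_i\le e^{m/K}p_i^* .$$
Define
$$V=\max(e^m-1,\ M).$$
We have just shown that $V=O(1)$.

*Step 4: $V$ contracts.* Integrating (9) gives
$$e^{-M/(1-C_0\rho)}L_i^*\le L_i\le e^{m/(1-C_0\rho)}L_i^* .$$
The second term of (6) is within a factor $e^{O(V)}$ of its starred value. By (8), these terms change the loss along a route by $O(\rho V)$. It follows from (7) that
$$-\mu(e^m-1)-O(\rho V)\ \le\ K\ln\frac{\nu_i}{\nu_i^*}\ \le\ \mu(1-e^{-M})+O(\rho V). \tag{10}$$
The same bounds hold for $K\ln(P_s/P_s^*)$.

We now pass through (4) and (5) in order. Sums of nonnegative terms preserve bounds on ratios. A quantity that is $O(\rho)$, and within a factor $e^{O(V)}$ of its starred value, differs from that value by $O(\rho V)$. Also $\gamma_i-\gamma_i^*=O(\rho V)$. So each $\varphi_k$ is within a factor $e^{O(\rho V)}$ of its starred value. The ratio bounds (10) therefore hold, with larger constants, for $\tau_i$, then for $\zeta_i$ and $S_i^{(k)}$, then for $W_i$, and finally for $\alpha_i'$ and $p_i'$. Thus
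$$M'\le\mu(e^m-1)+O(\rho V),\qquad m'\le\mu(1-e^{-M})+O(\rho V).$$
Since $1-e^{-M}\le\ln(1+M)$ and $\mu<1$,
$$e^{m'}-1\le(1+M)^\mu-1+O(\rho V)\le\mu M+O(\rho V).$$
Hence $V'\le(\mu+C\rho)V$. With (10), this proves convergence at the stated rate. Starting the iteration at any other solution proves uniqueness. ∎

### C. Delivery Probabilities Below the Threshold

Call a network *$(P,\rho_0)$-admissible* if:

- its links are error-free and its load is at most $\rho_0$;
- its tree consists of paths that meet only at the BS, with one source at the far end of each and all sources of equal rate;
- *every* solution has $P_s\ge P$ for all sources $s$.

**Theorem 2.** *Fix $K\in\{2,3,4\}$, $T$, $0<P<e^{-1/K}$ and $\rho_0>0$. There is an $\varepsilon>0$, depending only on $K$ and $P$, such that the following hold.*

*(a) For every $n\ge1$ there is a $(P,\rho_0)$-admissible network, of size polynomial in $n$, with $2^n$ solutions whose vectors $(P_s)$ are pairwise at least $\varepsilon$ apart in the maximum norm. On this network the iteration from $(0,0,\lambda_i)$ does not converge.*

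*(b) Given a $(P,\rho_0)$-admissible network, it is PPAD-hard to compute a vector within $\varepsilon$ of the vector $(P_s)$ of some solution.*

#### 1) Making one route attenuate another

Suppose that a receiver on route $s$ hears $d$ hidden nodes of route $t$, each of which hears only a bounded number of nodes. If both routes carry rate about $\lambda$, then route $s$ loses a fraction of order $(d\lambda)^K$ there. Route $t$ loses only a fraction of order $d\lambda^K$. For $K\ge2$ and large $d$, the interference therefore acts essentially in one direction.

A *scheme* is a loop-free directed graph with rational arc weights $w_{ts}\in(0,1]$. Each vertex has in-degree 1 or 2, out-degree at most 2, and total incoming weight at most 1. For rational $a,\xi>0$, put
$$f_+(y)=ae^{-y},\qquad f_-(y)=ae^{-y-\xi}.$$
For even $d\ge4$, put
$$\chi=\Big(1+\frac{24}{Td}\Big)^K-1+2d\,b^K+10\Big(\frac4d\Big)^K, \tag{11}$$
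where $b=3/d$ in the *general case* and $b=12/T+2/d$ in the *geometric case*.

**Lemma 2.** *Fix $a,\xi,d$ with $a\chi<\xi$, and fix $\rho_0>0$. From a scheme one can construct, in polynomial time, an error-free network of load at most $\rho_0$, which is geometric in the geometric case. It has one route for each vertex $s$. The routes meet only at the BS, and each has a single source, of rate $\lambda$, at its far end.*

*Each route has a final segment of relays, called its tail, with the following property. Let $J_s(x)$ be the smallest interval containing $a(\nu_j/\lambda)^K$ for all $j$ in the tail of $s$. For every $x\in\mathcal X_0$ there are numbers $o_{ts}\in J_t(x)$ such that, with $x'=\Phi(x)$,*
$$J_s(x')\cup\{aP_s(x')^K\}\subset[f_-(y_s),f_+(y_s)],\qquad y_s:=\sum_tw_{ts}o_{ts}. \tag{12}$$

We call $y_s\in[0,a]$ the *level* of $s$.

*Proof.* Let the scheme have $n$ vertices. Choose a rational $\sigma>1$ such that $\sigma(y+a\chi)<y+\xi$ for all $y\in[0,a]$. Put $\lambda=\lambda_0n^{-12}$ and $u=2Td\lambda$, where $\lambda_0$ is a small rational constant. In this proof, $O(\cdot)$ may depend on the fixed parameters other than $\lambda_0$. The terms $o(1)$ tend to zero with $\lambda_0$, uniformly in the scheme and the state.

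*Lanes.* For each arc $t\to s$, let $k=\lceil\sigma aw_{ts}/(Ku^K)\rceil$, so that
$$Kku^K=\sigma aw_{ts}+o(1).$$
Build a lane as follows.

- Route $t$ passes from left to right through the *jamming line*, consisting of the points $((2i-1)/d,\,0)$ for $1\le i\le dk$.
- For $j=1,\dots,k$ in turn, route $s$ visits the five points
$$\mathsf u_j=\big(2j-1,\,1+\tfrac1d\big),\quad \mathsf v_j=\big(2j-1,\,\tfrac1d\big),\quad \big(2j-1,\,1+\tfrac1{2d}\big),\quad \big(2j-\tfrac13,\,1+\tfrac1d\big),\quad \big(2j+\tfrac13,\,1+\tfrac1d\big).$$
We call the link $\mathsf u_j\to\mathsf v_j$ a *trap*.
- Routes $t$ and $s$ return from abscissa $2k$ to abscissa 0 in unit hops, at heights $-2$ and $4$ respectively.

Stack the lanes at vertical spacing 10, and place the BS at $(-5,0)$. Route $s$ traverses the lanes of its incoming arcs, then those of its outgoing arcs, and then goes to the BS. Its tail is the part after its last trap. Join consecutive pieces of each route by *connector* nodes along straight segments, with hops of length at most 1. This needs $O(n^2)$ connectors, because every lane is entered and left at its left end. We count the BS as a connector.

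In the geometric case, nodes hear each other when their distance is at most 1. In the general case, we also delete the edges between non-consecutive nodes of each jamming line.

A unit disc contains $O(1)$ lane nodes, so $\rho=O(n^2\lambda)$. Call a link *exceptional* if one of its ends is a connector or hears a connector. There are $O(n^2)$ such links. Each route has $O(\lambda^{-K}+n^2)$ nodes, so the construction takes polynomial time.

*Losses.* As the links are error-free, Lemma 1 gives, for $x\in\mathcal X_0$,
$$p_i'=(1+o(1))\,\pi_i,\qquad \pi_i:=2T\sum_{j\in C_i^{(2)}}\nu_j+\kappa\sum_{j\in C_i^{(1)}}\nu_j ,$$
$$(p_i')^K\le\ell_i'\le(1+o(1))(p_i')^K+O(\rho^5).$$
Along a route, the terms $O(\rho^5)$ and the losses on exceptional links sum to $O(n^{12}\lambda)=o(1)$. The remaining links are of three kinds.

1. *Traps.* The node $\mathsf v_j$ hears exactly $d$ nodes of the jamming line, namely those with abscissa in $(2j-2,2j)$. All of them are hidden from $\mathsf u_j$. Let $\lambda z_j$ be their average arrival rate, so that $0\le z_j\le1$. The only other interferers are $\mathsf v_j$ and its successor, and $\mathsf u_j$ hears both. Hence
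$$uz_j\le\pi\le u\Big(z_j+\frac{24}{Td}\Big).$$
The lower bound holds for exceptional traps too.

2. *Links of a jamming line.* In the general case there are at most three interferers, so $\pi\le6T\lambda=bu$. In the geometric case there are at most $d$ interferers on the line, of which at most one is hidden, and one node $\mathsf v_j$. So $\pi\le(24d+4T)\lambda=bu$. There are at most $d$ such links per trap.

3. *Other links.* These have at most four interferers, so $\pi\le4u/d$. Per trap, there are at most six of them on route $s$ and two on route $t$, including the return lines.

Put $o_{ts}=(a/k)\sum_jz_j^K$. This lies in $J_t(x)$, because the jamming line belongs to the tail of $t$.

Let $Z$ be $K$ times the sum of $\ell_i'$ from the source of $s$ to a given node of its tail, or to the BS. The traps alone give $Z\ge(1-o(1))\sigma y_s$. For an upper bound, use $(z+h)^K-z^K\le(1+h)^K-1$ for $z\in[0,1]$ and $h\ge0$. The incoming and outgoing weights at $s$ total at most 1 and 2 respectively, so
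$$Z\le\sigma(y_s+a\chi)+o(1).$$
For small $\lambda_0$ we conclude that $y_s\le Z\le y_s+\xi$ and $\rho\le\rho_0$. The corresponding value of $a(\nu_j'/\lambda)^K$, or of $aP_s(x')^K$, is $ae^{-Z}$. This proves (12). ∎

#### 2) Choosing the signal levels

By (12), $P_s^K\ge e^{-y_s-\xi}$ at a solution. So we must carry out logic with levels that never much exceed 1. Define the increasing functions
$$F_-=f_-\circ f_+,\qquad F_+=f_+\circ f_-,$$
and note that $F_-\le F_+$.

**Lemma 3.** *For every $Y>1$ there are rational numbers $a,\xi>0$, $w\in(0,1)$, $0<Y_0<\dots<Y_5$, and $Z_0,Z_1$ such that:*

*(i) $F_-(Y_k)>Y_k$ for $k=0,3,4$, and $F_+(Y_k)<Y_k$ for $k=1,2,5$;*

*(ii) $e^\xi Y_1<Z_0<Y_2$ and $Y_3<Z_1<e^{-\xi}Y_4$;*

*(iii) $f_-(Z_0)>Y_3$, $\ f_+(Z_1)<Y_2$, $\ Y_0+Z_1>2Y_3$, $\ wZ_1>Y_3$, and $\ we^\xi Y_3<Y_2$;*

*(iv) $\max\{Y_5,\ f_+(wY_0)\}+\xi<Y$.*

*Proof.* Let $f(y)=ae^{-y}$ and $F=f\circ f$. Then $F'=fF$ and $F''=fF(f-1)$. Since $F''$ has only one zero, $F$ has at most three fixed points.

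For $a>e$, the fixed point $y^*$ of $f$ exceeds 1, and $F'(y^*)=(y^*)^2>1$. Also $F(0)>0$ and $F$ is bounded. So $F$ has exactly three fixed points $y^-<y^*<y^+$, and $F(y)-y$ has signs $+,-,+,-$ on the four intervals they determine. The decreasing map $f$ exchanges $y^-$ and $y^+$. By strict convexity, $f$ sends their midpoint to a smaller value, and hence $y^-+y^+>2y^*$.

At $a=e$ we have $F'=efe^{-f}\le1$, with equality at only one point. So 1 is then the only fixed point of $F$, and therefore $y^\pm\to1$ as $a\downarrow e$. Choose $w\in(y^*/y^+,1)$. For $a$ close to $e$, we have $\max\{y^+,f(wy^-)\}<Y$.

Now (iii) and (iv) hold strictly for $\xi=0$, $Y_0=Y_1=Z_0=y^-$, $Y_2=Y_3=y^*$ and $Z_1=Y_4=Y_5=y^+$. Perturb these values slightly, so that
$$Y_0<y^-<Y_1<Z_0<Y_2<y^*<Y_3<Z_1<Y_4<y^+<Y_5 .$$
Then (i)–(iv) hold for $\xi=0$, and hence for small $\xi>0$. ∎

From now on take $Y=K\ln(1/P)>1$ and constants satisfying (i)–(iv). In the general case $\chi\to0$ as $d\to\infty$, because $K\ge2$. Fix $d$ so that Lemma 2 applies.

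Each of $F_\pm$ has at most three fixed points, by the same second derivative argument. By (i), each has one in each of $(Y_0,Y_1)$, $(Y_2,Y_3)$ and $(Y_4,Y_5)$. Consequently
$$F_-(y)>y\ \text{ on }[0,Y_0]\cup[Y_3,Y_4],\qquad F_+(y)<y\ \text{ on }[Y_1,Y_2]\cup[Y_5,\infty). \tag{13}$$
Since both maps are increasing, there is a constant $R$ whose $R$-fold iterates satisfy
$$F_-^R(0)\ge Y_0,\qquad F_+^R(Y_2)\le Y_1,\qquad F_-^R(Y_3)\ge Y_4,\qquad F_+^R(a)\le Y_5. \tag{14}$$

#### 3) Many solutions: proof of Theorem 2(a)

Apply Lemma 2 to $n$ disjoint two-cycles $s\rightleftarrows t$ with unit weights. At any solution, two applications of (12) give $y_s\le F_+(y_s)$. So $y_s<Y_5$ by (13), and $P_s\ge P$ by (iv). The network is therefore admissible.

In each pair choose one vertex $s$, and let $t$ be the other. Consider the states $x\in\mathcal X_0$ such that, in every pair,
$$J_s(x)\subset[Y_4,a],\qquad J_t(x)\subset[0,f_+(Y_4)].$$
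These are interval constraints on the $\nu_j$, and $Y_4<F_-(Y_4)<a$. So they define a nonempty compact convex set. By (12) and $F_-(Y_4)>Y_4$, this set is invariant under $\Phi$. Brouwer's theorem gives a solution in it, and by (12) and (iii) this solution has
$$aP_s^K\ge Y_4,\qquad aP_t^K\le f_+(Y_4)<Y_2 .$$
The $2^n$ choices give solutions that are pairwise at least $(Y_4/a)^{1/K}-(Y_2/a)^{1/K}$ apart.

The starting point $(0,0,\lambda_i)$ lies in $\mathcal X_0$ and has $J_s=\{0\}$ for all $s$. Suppose that all $J_s$ lie in $[0,Y_1]$. After one round they all lie in $[f_-(Y_1),a]\subset(Y_3,a]$. After a second round they lie in $[0,F_+(Y_1)]\subset[0,Y_1]$ again. So the iteration oscillates forever. ∎

#### 4) Hardness: proof of Theorem 2(b)

An instance of Pure-Circuit is a set of variables and gates in which each variable is the output of exactly one gate. Cycles are allowed, and the variables of a gate are distinct. The task is to assign values in $\{0,1,\bot\}$ subject to these rules.

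- **NOT:** an input in $\{0,1\}$ forces the opposite output.
- **OR:** two inputs 0 force the output 0, and either input 1 forces the output 1.
- **PURIFY** (one input, two outputs): at least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ forces both outputs to equal it.

This problem is PPAD-complete, even when every variable is the input of exactly one gate [11, Theorem 2.1 and Corollary 2.3].

A *restorer* is a directed path of $2R$ vertices with unit weights. Its *entry level* is the level of its first vertex. Give each variable its own restorer, and identify the variable with the last vertex. Connect the restorers as follows.

- For OR, join each input to the output's restorer with weight $1/2$.
- For NOT, join the input to the output's restorer through one extra vertex, with unit weights.
- For PURIFY, join the input to the restorers of the two outputs, with weights 1 and $w$.

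This is a scheme. Apply Lemma 2, and consider any solution of the resulting network. If the restorer of $v$ has entry level $y$, then (12) and (14) give
$$J_v\cup\{aP_v^K\}\subset[F_-^R(y),F_+^R(y)]\subset[Y_0,Y_5]. \tag{15}$$
By (12), any two elements of $J_v\cup\{aP_v^K\}$ have ratio at most $e^\xi$.

*Admissibility.* The scheme is partitioned into paths, each a restorer possibly preceded by one extra vertex. By (15), the first level on each path lies in $[wY_0,Y_5]$. By (13), both $F_\pm$ map this interval into itself. So alternate levels on the path lie in it, and the others are at most $f_+(wY_0)$. Condition (iv) now gives $P_s\ge P$ for every $s$.

*Decoding.* Let $\hat P_v$ be within $\varepsilon$ of $P_v$. Assign to $v$ the value

- $0$ if $a\hat P_v^K<(Y_1+e^{-\xi}Z_0)/2$;
- $1$ if $a\hat P_v^K>(e^\xi Z_1+Y_4)/2$;
- $\bot$ otherwise.

For a sufficiently small constant $\varepsilon$, (ii), (14) and (15) give
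$$\text{entry level}\le Y_2\ \Longrightarrow\ v=0\ \Longrightarrow\ J_v\subset[Y_0,Z_0],$$
$$\text{entry level}\ge Y_3\ \Longrightarrow\ v=1\ \Longrightarrow\ J_v\subset[Z_1,Y_5].$$

We check the gates using (ii) and (iii).

- *OR.* Two inputs 0 give an entry level at most $Z_0<Y_2$. An input 1 gives at least $(Z_1+Y_0)/2>Y_3$.
- *NOT.* Input 0 gives an entry level at least $f_-(Z_0)>Y_3$. Input 1 gives at most $f_+(Z_1)<Y_2$.
- *PURIFY.* For input $v$, the entry levels are $o$ and $wo'$ with $o,o'\in J_v$. If $v=0$, both are below $Y_2$. If $v=1$, both are at least $wZ_1>Y_3$. If the first output is $\bot$, then $o<Y_3$. Hence $wo'<we^\xi Y_3<Y_2$, and the second output is 0.

The decoded assignment therefore solves the Pure-Circuit instance. ∎

*Remark.* Long routes are unavoidable in these examples. In an error-free tree of depth $H$, Lemma 1 gives $\ln(1/P_s)=O(H\rho^K)$. So for small $\rho$, Theorem 1 applies unless $H$ is at least of order $\rho^{-K}$.

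## IV. Numerical Results for Networks in the Plane

In a geometric network, nearby nodes of a jamming line hear one another. They then collide only through simultaneous channel sensing, which has weight $\kappa<24$ in $\pi_i$, against $2T$ for a hidden node. This difference is large enough for the construction to work at a standard packet length.

**Theorem 3.** *Both parts of Theorem 2 hold with geometric networks in each of the following cases:*

*(a) $K\in\{2,3,4\}$, $P<e^{-1/K}$, and $T$ is sufficiently large in terms of $K$ and $P$;*

*(b) $K=4$, $T\ge294$ and $P=1/2$.*

*Moreover, for $K=4$ and $T\ge294$ there are geometric networks of arbitrarily small load with at least three solutions, one of which has $P_s>3/4$ for every source.*

*Proof.* For (a), keep the constants and the value of $d$ from Section III-C. Since $T>34$, this $d$ can be chosen independently of $T$. If $T\ge12d$, then $12/T+2/d\le3/d$, so the geometric case of Lemma 2 applies.

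For (b), take
$$a=3.2,\qquad \xi=0.015,\qquad d=200,\qquad w=3/4,\qquad Z_0=0.5,\qquad Z_1=2.16 .$$
For $T\ge294$, Equation (11) gives
$$\chi<0.00164+0.00267+0.00001=0.00432,$$
so $a\chi<0.0139<\xi$. Table II specifies the $Y_k$ and verifies condition (i) of Lemma 3.

**Table II. Signal levels for $a=3.2$ and $\xi=0.015$. Values are rounded to four decimals.**

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $Y_k$ | 0.25 | 0.40 | 0.95 | 1.20 | 2.20 | 2.50 |
| Map | $F_-$ | $F_+$ | $F_+$ | $F_-$ | $F_-$ | $F_+$ |
| Value at $Y_k$ | 0.2608 | 0.3868 | 0.9455 | 1.2024 | 2.2113 | 2.4704 |

Condition (ii) follows from $e^\xi Y_1<0.41$ and $e^{-\xi}Y_4>2.167$. For (iii), we have
$$f_-(Z_0)>1.9,\quad f_+(Z_1)<0.37,\quad Y_0+Z_1=2.41,\quad wZ_1=1.62,\quad we^\xi Y_3<0.92 .$$
For (iv), we have $\max\{Y_5,f_+(wY_0)\}+\xi<2.67<4\ln2$. The proof of Theorem 2 now applies unchanged.

For the last statement, use these constants with a single two-cycle. Lay out the second route as the mirror image of the first in a horizontal line through the BS, keeping the two lanes more than a unit apart. This turns one lane upside down and changes nothing in the proof of Lemma 2.

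The states invariant under the reflection form a nonempty compact convex subset of $\mathcal X_0$, which $\Phi$ preserves. So there is a symmetric solution, in addition to the two asymmetric ones of Section III-C3. At this solution $y_s\in J_t=J_s$, and (12) gives $y_s\le f_+(y_s)$. Since $f_+(1.1)<1.07$, we have $y_s<1.1$. Hence both sources have delivery probability at least $e^{-1.115/4}>0.756$. ∎

Thus, for default parameters and 260-symbol packets, the constant $e^{-1/4}$ in Theorem 1 cannot be lowered to $3/4$ even for unit disc networks.

## V. Conclusion

We have located the point at which the fixed point analysis of [1] stops being well posed for lightly loaded trees with general carrier sensing graphs. Under the default parameters it is an end-to-end delivery probability of $e^{-1/4}$. Above it, at sufficiently small load, the equations have one solution and repeated substitution finds it quickly. This covers a delivery target of 90%, as in the design example of [3]. Below it, the equations can have exponentially many solutions, and approximating any one of them is PPAD-hard.

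Three questions remain open. We have not made the load bound in Theorem 1 numerical, nor treated heavier loads. For unit disc networks with 260-symbol packets, we have placed the uniqueness threshold only between $0.75$ and $0.779$, and have proved hardness only for $P\le1/2$. For $K=1$, the case without retransmissions, we do not know whether the constant $1/e$ in Theorem 1 is best possible.

Finally, a unique solution need not be an accurate one. The equations treat successive failures of a packet as independent, whereas retransmissions in the protocol can collide repeatedly [12].

## References

[1] R. Srivastava and A. Kumar, "Performance analysis of beacon-less IEEE 802.15.4 multi-hop networks," arXiv:1201.3001, 2012.

[2] R. Srivastava, S. M. Ladwa, A. Bhattacharya and A. Kumar, "A fast and accurate performance analysis of beaconless IEEE 802.15.4 multi-hop networks," *Ad Hoc Networks*, 2016; arXiv:1408.1225.

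[3] A. Bhattacharya and A. Kumar, "An approximate inner bound to the QoS aware throughput region of a tree network under IEEE 802.15.4 CSMA/CA and application to wireless sensor network design," arXiv:1408.1222, 2014.

[4] A. Kumar, E. Altman, D. Miorandi and M. Goyal, "New insights from a fixed-point analysis of single cell IEEE 802.11 WLANs," *IEEE/ACM Trans. Networking*, 2007.

[5] V. Ramaiyan, A. Kumar and E. Altman, "Fixed point analysis of single cell IEEE 802.11e WLANs: uniqueness and multistability," *IEEE/ACM Trans. Networking*, 2008.

[6] P. Marbach, A. Eryilmaz and A. Ozdaglar, "Asynchronous CSMA policies in multihop wireless networks with primary interference constraints," *IEEE Trans. Information Theory*, 2011.

[7] F. P. Kelly, "Loss networks," *Annals of Applied Probability*, 1991.

[8] W. Whitt, "Blocking when service is required from several facilities simultaneously," *AT&T Technical Journal*, 1985.

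[9] D. Weitz, "Counting independent sets up to the tree threshold," *Proc. STOC*, 2006.

[10] A. Sly, "Computational transition at the uniqueness threshold," *Proc. FOCS*, 2010.

[11] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: strong inapproximability for PPAD," *Proc. FOCS*, 2022; arXiv:2209.15149.

[12] F. Meier and V. Turau, "Analytical model for IEEE 802.15.4 multi-hop networks with improved handling of acknowledgements and retransmissions," arXiv:1501.07594, 2015.
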